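# An Oracle Lower Bound for Parallel Primal-Dual Methods for the Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the primal-dual method for minimum cost flow can gain, in the worst case, from simultaneous shortest path computations. We consider all methods, deterministic or randomized, that learn the arc costs only from shortest path trees, obtain $q$ trees per round, and merge the results in any way. We construct problems with $n$ nodes on which no such method reduces the number of rounds, relative to the serial method, by more than a factor $14\log_2 n$, even with $q=n^{1-\varepsilon}$. The costs of these problems are polynomially bounded, while their supplies and capacities have a number of bits proportional to the number of serial iterations. For problems with at most $\Delta n$ arcs and at most $k$ serial iterations, we show that the optimal number of rounds is $\min\{k,\lceil\Delta/q\rceil\}$, up to a factor $O(\log^3(2kq))$.

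**Keywords:** Network programming, primal-dual, parallel computation, lower bounds

## 1. Introduction

Let $(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes and no parallel arcs. Given integer supplies $s_i$, and nonnegative integer costs $a_{ij}$ and capacities $c_{ij}$, we study the problem

$$\text{minimize}\quad\sum_{(i,j)\in\mathcal A}a_{ij}f_{ij}\tag{MCF}$$

subject to

$$\sum_{\{j\mid(i,j)\in\mathcal A\}}f_{ij}-\sum_{\{j\mid(j,i)\in\mathcal A\}}f_{ji}=s_i\quad\forall\,i\in\mathcal N,\qquad 0\le f_{ij}\le c_{ij}\quad\forall\,(i,j)\in\mathcal A.$$

The primal-dual method [8] solves (MCF) by a sequence of shortest path computations, each followed by an augmentation. Bertsekas and Castañon [5], extending work on the assignment problem [3, 4], showed that these computations can overlap in time. A path computed from outdated data may be used if it is still augmenting, and the prices are then merged by taking maxima. They observed modest speedups, and attributed this to synchronization overhead and to a shortage of surplus nodes near termination. One may hope to do better with another merging rule, or by letting spare processors search from other nodes and speculate on future flows.

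In this paper we show that in the worst case all such devices together gain at most a logarithmic factor. In our model, each of $q$ processors computes one shortest path tree per round, with any root, flow and prices, and with ties broken by a numbering of the arcs. Computation between rounds is free. The main restriction is that the costs are seen only through these trees. There are two evident methods:

- run the serial method, which takes as many rounds as it has iterations, say $k$;
- use the trees to read all the costs, which takes $\lceil\Delta/q\rceil$ rounds if there are at most $\Delta n$ arcs.

We prove that the better of the two is nearly optimal. For all $k,\Delta,q$, every method needs

$$\Omega\left(\min\left\{\frac kL,\ \frac{\Delta}{qL^3}\right\}\right),\qquad L=\log_2(2kq),$$

rounds on some problem with these parameters. Our examples have $O(k)$-bit supplies and capacities, so the result does not cover the assignment problem or other problems with small data. It counts rounds rather than arithmetic operations, and it does not apply to methods that use the costs in other ways, such as the parallel interior point method of [6].

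Several related lower bounds are known. Goldschlager et al. [9] proved that maximum flow is P-complete, and Mulmuley [11] obtained a bound of order $\sqrt n$ on the parallel time for minimum cost flow in a model without bit operations. Nisan [13] proved polynomial round bounds for deterministic matching algorithms whose queries each concern one node. The closest work is that of Assadi et al. [1], strengthened in [2]. It uses pointer chasing to show that maximum flow with exponential capacities needs about $n^{1/3}$ passes over the input when memory is nearly linear in $n$. None of these results treats a whole shortest path computation as one step while leaving the merging unrestricted, and none compares the number of rounds with the number of serial iterations on the same problem. To our knowledge, ours is the first bound of this kind. It is similar in spirit to Nemirovski's bound [12] for parallel convex optimization.

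We borrow from [1, 9] the use of geometrically decreasing capacities to make a flow carry out a computation. Pointer chasing is a standard source of round bounds [14]; see [7, 10] for the case where a query reads one pointer. Two further points are needed here. First, the serial method must follow a pointer with only logarithmically many augmentations. Second, a shortest path computation examines every arc and is adaptive internally, so we must show that it cannot follow many pointers by itself.

Section 2 defines the model. In Section 3 we construct the networks and trace the serial method on them, and in Section 4 we prove the lower bound. Section 5 concerns the combination with relaxation iterations proposed in [5]. Our bound covers it, and we also show by example that its merging rule can produce a nonoptimal flow.

## 2. Parallel shortest path methods

We use the terminology of [5]. The *surplus* of a node is its supply plus its inflow minus its outflow. Paths are simple and may traverse arcs in either direction. A path is *unblocked* if its forward arcs are unsaturated and its backward arcs have positive flow. It is *augmenting* if it also leads from a node with positive surplus to one with negative surplus. Its *cost* is the total cost of its forward arcs minus that of its backward arcs. An *augmentation* sends along it as much flow as the arcs and the two surpluses allow.

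Given prices $p$, the *reduced cost* of $(i,j)$ is $r_{ij}=a_{ij}+p_j-p_i$. *Complementary slackness* (CS) requires $r_{ij}\ge0$ on unsaturated arcs and $r_{ij}\le0$ on arcs with positive flow.

The *serial method* starts from $f=0$, $p=0$. At each iteration it takes the lowest-numbered node with positive surplus, augments along a path of least reduced cost from that node, and updates the prices using the shortest distances. It preserves CS, and on a feasible problem it ends with an optimal flow [5, Section 2]. If only one node has negative surplus, the paths of least reduced cost are the paths of least cost.

A method in our model knows the graph, the capacities and the supplies. It obtains information on the costs by the following operation.

**Shortest path query**

Specify a rooted directed graph $G$ with at most $2n$ nodes and at most $4n^2$ numbered arcs; parallel arcs are allowed. Each arc of $G$ either has a specified length in $[0,\infty]$, or is *tied* to an arc $e\in\mathcal A$. In the latter case its length is a specified function of $a_e$ with values in $[0,\infty]$. At most two arcs are tied to each $e$, and arcs of infinite length count as absent. The *reply* is the tree of shortest paths from the root to all reachable nodes, together with the cost $a_e$ for each tied arc of the tree.

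To break ties, we give arc number $r$ with length $\lambda$ the *extended length* $(\lambda,2^r)$. Extended lengths are added componentwise and compared lexicographically, so shortest paths are unique.

**Typical round of a method with $q$ processors**

Choose $q$ queries as an arbitrary, possibly random, function of all earlier replies, and receive their replies.

After its last round, the method outputs a flow.

A primal-dual iteration from a pair $(f,p)$ satisfying CS is one query. We take for $G$ the residual graph of $f$, with length $\max\{0,r_{ij}\}$ on forward arcs and $\max\{0,-r_{ij}\}$ on backward arcs. The reply determines both the path and the new prices. The compatibility test and the price merging of [5] need no further costs, so an iteration of the synchronous method of [5] is one round. Searches from many nodes at once, backward searches, and searches with rounded costs or scaled capacities are also queries. A processor that makes several successive augmentations on a private copy uses one round for each.

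Asynchronous methods are included, provided each query takes at least one time unit and the timing reveals nothing about the costs beyond the replies. Indeed, in an interval $[r-1,r)$ each processor starts at most one query, and none of these queries can depend on the reply to another. They therefore form a round.

For positive integers $k$ and $\Delta$, let $\mathcal C(k,\Delta)$ consist of the feasible problems with at most $\Delta n$ arcs on which the serial method takes at most $k$ iterations, however ties are broken. Let $N(k,\Delta,q)$ be the least number of rounds in which some method with $q$ processors solves each problem of $\mathcal C(k,\Delta)$ with probability at least $1/2$.

**PROPOSITION 1.** *We have $1\le N(k,\Delta,q)\le\min\{k,\lceil\Delta/q\rceil\}$.*

*Proof.* The serial method uses at most $k$ rounds. A query whose graph is a star reads any $n$ costs, so $\lceil\Delta/q\rceil$ rounds read them all.

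For the first inequality, join a unit source to a sink by three disjoint two-arc paths, and add an isolated node. Let one unknown path have cost 0 and the other two have cost 1. These three problems belong to $\mathcal C(1,1)$, and a method that makes no query solves one of them with probability at most $1/3$. □

## 3. A family of networks

Fix integers $\ell\ge10$ and $T\ge1$, and let $B=2^\ell$. An *address* is a string $x=(u,v)$ of $2\ell$ bits, consisting of a *row* $u$ and a *column* $v$ of $\ell$ bits each. There is one problem for each sequence $\pi=(\pi_1,\dots,\pi_T)$ of permutations of the addresses. Its solution will follow the addresses $x_t=(u_t,v_t)$ given by

$$x_1=0\cdots0,\qquad x_{t+1}=\pi_t(x_t).$$

For a string $y$, we write $y[i]$ for its $i$th bit, $y^i$ for its prefix of length $i$, and $\hat y^i$ for that prefix with its last bit changed. Define integers

$$S_{T+1}=B,\qquad S_t=4(B-1)S_{t+1},\qquad w_t(i)=w_t(\ell+i)=2^{-i}S_t\quad(1\le i\le\ell).$$

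They satisfy

$$2\sum_{j=1}^{2\ell}w_{t+1}(j)=\frac{S_t}{B}.\tag{1}$$

Below, $1\le i\le\ell$, $1\le j\le2\ell$, $\beta\in\{0,1\}$, and $u,v$ are strings of length $\ell$. The network has a start node $\sigma$, a sink $z$, and the following nodes:

- for $1\le t\le T+1$, *hubs* $H_t(j,\beta)$ and *column nodes* $C_t(y)$, $1\le|y|\le\ell$;
- for $1\le t\le T$, *probes* $Q_t(u,j,\beta)$ and *row nodes* $R_t(y)$, $0\le|y|\le\ell$.

We put $C_t(\emptyset)=z$ and $M=5\ell n$. In the following list of arcs, $y$ ranges over the strings of length $i$, and $t$ over the values for which both end nodes exist.

| Type | Arc | Capacity | Cost |
|---|---|---|---|
| start | $\sigma\to H_1(j,0)$ | $w_1(j)$ | $2j$ |
| row | $R_t(y^{i-1})\to R_t(y)$ | $w_t(i)$ | $0$ |
| exit | $R_t(y)\to H_t(i,y[i])$ | $\infty$ | $i$ |
| drain | $H_t(i,\beta)\to z$ | $w_t(i)$ | $0$ if $t\le T$; $\beta$ if $t=T+1$ |
| feed | $H_t(\ell+i,1-y[i])\to C_t(y)$ | $\infty$ | $0$ |
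| column | $C_t(y)\to C_t(y^{i-1})$ | $w_t(i)$ | $0$ |
| probe | $R_t(u)\to Q_t(u,j,\beta)$ | $w_{t+1}(j)$ | $\ell+1$ |
| overflow | $Q_t(u,j,\beta)\to H_{t+1}(j,\beta)$ | $\infty$ | $2j$ |
| table | $Q_t(u,j,\beta)\to C_t(v)$ | $\infty$ | $M$ if $\pi_t(u,v)[j]=\beta$; $0$ otherwise |

The sources, in the order of their numbers, are $\sigma$ with supply $\sum_jw_1(j)$, and $R_t(\emptyset)$ with supply $S_t$, $t=1,\dots,T$. The sink demands the total supply, and $\infty$ stands for that total plus one. Arcs of cost $M$ are called *expensive*.

Only the costs of the table arcs depend on $\pi$. Supplies and capacities have $O(\ell T)$ bits. Counting nodes and outgoing arcs gives

$$4\ell BT\le n\le5\ell BT,\qquad|\mathcal A|\le(B+1)n.\tag{2}$$

The address $x_t$ is represented by sending $w_t(j)$ units through each hub $H_t(j,x_t[j])$, along a *loading path* $L_t(j)$. For $j\le\ell$ this path is the drain arc of the hub. For $j=\ell+i$ it is the feed arc to $C_t(\hat v_t^i)$, followed by column arcs to $z$. The first $\ell$ loading paths close the exits along row $u_t$. The others close every column except $v_t$.

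We will show that the serial method makes the following augmentations.

**Stage 0.** For $j=1,\dots,2\ell$, send $w_1(j)$ units along the start arc to $H_1(j,0)$ and then along $L_1(j)$.

**Stage $t$, $1\le t\le T$.** Write $x_t=(u,v)$ and $x'=x_{t+1}=(u',v')$. All paths start at $R_t(\emptyset)$.

*Step 1 (Exits).* For $i=1,\dots,\ell$, send $w_t(i)$ units along row arcs to $R_t(\hat u^i)$, and then through $H_t(i,1-u[i])$ to $z$.

*Step 2 (Lookups).* For each $j$, in any order, send $w_{t+1}(j)$ units along row arcs to $R_t(u)$, through $Q_t(u,j,1-x'[j])$ to $C_t(v)$, and along column arcs to $z$.

*Step 3 (Overflows).* For $j=1,\dots,2\ell$, send $w_{t+1}(j)$ units along row arcs to $R_t(u)$, through $Q_t(u,j,x'[j])$ to $H_{t+1}(j,x'[j])$, and along $L_{t+1}(j)$.

None of these paths contains an expensive arc.

**LEMMA 1.** *Each listed path is augmenting when its turn comes, and the augmentation along it sends the listed amount. Each stage exhausts its source.*

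*Proof.* For $h<i$ we have $2^{-h}-\sum_{g=h+1}^{i-1}2^{-g}=2^{-(i-1)}$. Hence, just before the $i$th exit, the surplus of $R_t(\emptyset)$ and the spare capacities of the row arcs leading to $R_t(u^{i-1})$ all equal $2w_t(i)$. After Step 1, the surplus and the spare capacities leading to $R_t(u)$ all equal $S_t/B$. By (1), this is the total amount sent in Steps 2 and 3.

In the same way, just before $L_t(\ell+i)$ is used, the column arcs from $C_t(v^{i-1})$ to $z$ have spare capacity $2w_t(i)$. After all the paths $L_t(j)$ have been used, those from $C_t(v)$ to $z$ have spare capacity $S_t/B$. This is twice what Step 2 needs.

Every other arc of finite capacity on a listed path is previously unused and has capacity equal to the listed amount. Each path contains such an arc. Finally, the amounts of Stage 0 add up to the supply of $\sigma$. □

For $1\le t\le T$, let $Z_t$ consist of $\sigma$ and the following nodes:

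- for $s\le t$, the hubs $H_s(j,x_s[j])$ and the nodes $C_s(y)$ such that $y$ is not a prefix of $v_s$;
- for $s<t$, the nodes $R_s(u_s^i)$, $0\le i\le\ell$, and the probes $Q_s(u_s,j,x_{s+1}[j])$.

**LEMMA 2.** *Throughout Stage $t$, every unblocked path from a node of $Z_t$ to $z$ contains an expensive arc.*

*Proof.* The paths of earlier stages start in $Z_t$ and never return after leaving it. The paths of Stage $t$ avoid $Z_t$. Thus all arcs entering $Z_t$ have zero flow. The arcs leaving $Z_t$ are:

(a) for $s\le t$, the drain arcs of the hubs $H_s(i,u_s[i])$ and the column arcs out of the nodes $C_s(\hat v_s^i)$;

(b) for $s<t$, the row arcs into the nodes $R_s(\hat u_s^i)$ and the probe arcs into the nodes $Q_s(u_s,j,1-x_{s+1}[j])$;

(c) for $s<t$, the table arcs from $Q_s(u_s,j,x_{s+1}[j])$ to $C_s(v_s)$.

The arcs in (a) were saturated by the loading paths, and those in (b) by Steps 1 and 2. The arcs in (c) are expensive. □

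**PROPOSITION 2.** *For every $\pi$, and however ties are broken, the serial method makes the listed augmentations and terminates after $5\ell T+2\ell$ iterations. The row $u_{T+1}$ can be computed, without knowledge of $\pi$, from the optimal cost or from any optimal flow.*

*Proof.* Suppose the method has followed the list so far, and let $P$ be an augmenting path of least cost from the current source. By Lemma 1, the next listed path is available, and its cost is at most $5\ell+1$. Expensive arcs have no flow and all other arcs cost at most $4\ell$. An unblocked path with an expensive arc therefore costs at least $M-4\ell n>5\ell+2$. So $P$ has no expensive arc, and in Stage $t\ge1$ it avoids $Z_t$ by Lemma 2.

Consider Stage $t\ge1$. The exit arcs of the nodes $R_t(u^h)$ lead into $Z_t$, and the $h$th exit saturates the arc into $R_t(\hat u^h)$. Consequently, when the $i$th exit is due, $P$ descends to $R_t(u^{i-1})$ and continues to one of its children. After Step 1, $P$ descends to $R_t(u)$ and takes a probe arc.

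During Steps 1 and 2, if $P$ takes a probe arc, then no later arc contributes negatively to its cost. To see this, let $W$ consist of the nodes outside $Z_t$ of the forms $Q_t,C_t,H_{t+1},C_{t+1}$, excluding $z$. Arcs out of $W$ lead only to $Z_t$ or $z$. The arcs with positive flow and head in $W$ are zero-cost arcs within $W$ and, during Step 2, probe arcs out of $R_t(u)$. The latter cannot be traversed backward, since $P$ has already visited $R_t(u)$.

We now treat the three steps.

(1) *The $i$th exit is due.* If $P$ takes a probe arc, it costs at least $\ell+1$. Otherwise it takes an exit arc at some depth $h\ge i$, necessarily to $H_t(h,1-u[h])$. No flow enters this hub yet, so $P$ continues to $z$ and costs $h$. The least cost is $i$, and only the listed path attains it.

(2) *A lookup is due.* The cost of $P$ is at least $\ell+1$, which the remaining listed lookups attain. Hence $P$ contains no overflow arc. It goes from its probe to $C_t(v)$, the only leaf of that column tree outside $Z_t$. The table arc used is not expensive, so the probe is $Q_t(u,j,1-x'[j])$ for some $j$ not yet used. From $C_t(v)$ the path cannot go backward to another probe, because it could continue from there only by an overflow arc. Thus it follows the column arcs to $z$, and is a listed lookup.

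(3) *The $j$th overflow is due.* The path enters $Q_t(u,g,x'[g])$ for some $g\ge j$. The table arcs of this probe are expensive or lead into $Z_t$, so $P$ continues to $H_{t+1}(g,x'[g])$, which no flow enters yet.

Let $Y$ consist of the probes and hubs used by the first $j-1$ overflows, and the nodes $C_{t+1}(y)$ with $y[h]\ne v'[h]$ for some $h\le|y|$ such that $\ell+h<j$. The drain and column arcs leaving $Y$ are saturated. An unblocked path without expensive arcs can therefore leave $Y$ only for $Z_t$ or $R_t(u)$, so $P$ avoids $Y$.

It follows that $P$ ends with a drain arc, or with a feed arc followed by column arcs. Its cost is $\ell+1+2g$ or $\ell+2+2g$, so minimality gives $g=j$. If $j=\ell+i$, the only feed arc of the hub that avoids $Y$ leads to $C_{t+1}(\hat v_{t+1}^i)$. Thus $P$ is the listed path.

Stage 0 is treated as in case (3), with $\sigma$ in place of $R_t(u)$, the start arcs in place of the probe and overflow arcs, and $Z_0=\emptyset$. This proves the first assertion.

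The amounts and costs of the listed paths are independent of $\pi$, except for the costs of the last drain arcs. The optimal cost is therefore

$$K+\sum_{i=1}^{\ell}2^{\ell-i}u_{T+1}[i],$$

where $K$ depends only on $\ell$ and $T$. This determines $u_{T+1}$.

The whole argument remains valid with $M-1$ in place of $M$, and gives the same optimal cost. Hence no optimal flow uses an expensive arc, since its cost would then fall below that optimum. The cost of an optimal flow can thus be evaluated by ignoring the table arcs. □

## 4. A lower bound on the number of rounds

We assume in this section that

$$B\ge2^{18}\,q\,T\,\ell^3.\tag{3}$$

Let $D=B^2$ be the number of addresses. A *cell* of *table* $t$ is a pair $(t,x)$, and its *value* is $\pi_t(x)$. Each cell has $4\ell$ table arcs, and the cost of each depends on one bit of the value. We begin with two properties of shortest path queries.

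**LEMMA 3.** *Consider a query and one of its possible replies. There is a set of bits of cell values, with prescribed settings, such that $\pi$ produces this reply if and only if it has these settings. Only cells with a table arc to which some arc of the query is tied have prescribed bits.*

*Proof.* The reply determines the extended length $d(\alpha)$ of the tree path to each node $\alpha$. Put $d(\alpha)=\infty$ for nodes outside the tree. The reply occurs if and only if the reported costs are correct and

$$d(\gamma)\le d(\alpha)+\lambda$$

for every arc $(\alpha,\gamma)$ outside the tree, where $\lambda$ is its extended length. Each of these conditions involves at most one bit, and holds for at least one setting of that bit. It is therefore either vacuous or a prescription of that bit. □

**LEMMA 4.** *For every query and every cell, there are at most $9\ell$ auxiliary queries, with no arcs tied to the table arcs of that cell, whose replies together with the value of the cell determine the reply to the given query.*

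*Proof.* Let $F$ be the set of arcs of $G$ tied to table arcs of the cell, so $|F|\le8\ell$. The auxiliary queries have the graph $G-F$, with the same lengths and arc numbers. They are rooted at the root of $G$ and at the heads of the arcs of $F$.

Removing the arcs of $F$ from a shortest path in $G$ leaves shortest paths in $G-F$, each starting at one of these roots. By uniqueness, they lie in the auxiliary trees. The required tree is thus the shortest path tree of the union of $F$ and the auxiliary trees. All lengths and costs in this union are known. □

Lemma 4 is where we use the fact that a processor computes paths rather than flows. It lets us simulate a round so that the cell holding the next address is read last.

Fix a deterministic method with $R=\lfloor T/2\rfloor$ rounds, and let $\pi_1,\dots,\pi_T$ be independent uniform permutations. We accompany the method by a process that *exposes* cells, that is, reveals their values. Initially no cell is exposed. To *complete* a table is to expose all its cells.

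The *front* $\tau$ is the least $t$ for which $(t,x_t)$ is unexposed, and $(\tau,x_\tau)$ is the *current cell*. Both are determined by the exposed values. If there is no such $t$, we put $\tau=T+1$ and stop the process. Let $h=D/128$.

**Exposure process for one round**

*Step 1.* Apply Lemma 4, with the current cell, to each of the $q$ queries. Let $A$ be the set of unexposed cells in which some auxiliary reply prescribes a bit, in the sense of Lemma 3. If $|A|>h$, declare *failure* and stop. Otherwise expose $A$. The current cell is not in $A$.

*Step 2.* Complete every table $t>\tau$ that has more than $D/8$ exposed cells.

*Step 3.* Expose the current cell, determine the new front, and complete all tables before the new front.

As long as there is no failure, the following properties hold.

(a) At the end of each round, every table is complete or has at most $D/8$ exposed cells.

(b) After each step, all sequences $\pi$ that agree with the exposed values give the same history, including the replies to the method in all finished rounds.

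Property (a) follows from Steps 2 and 3. Property (b) follows by induction. The history determines the queries. By Lemma 3, the values exposed by the end of Step 1 force the auxiliary replies, and hence the set $A$. The cells chosen in Steps 2 and 3 depend only on values already exposed. Finally, by Lemma 4, the value of the current cell forces the actual replies.

By (b), conditionally on the history, the permutations are independent and uniform subject to the exposed values.

**LEMMA 5.** *The probability of failure in any given round is at most $2^{-D/512}$.*

*Proof.* Condition on the history before the round. A reply assigns to each of at most $2n$ nodes either nothing, or an entering arc with one of at most two costs. A query thus has at most $(8n^2+1)^{2n}\le(3n)^{4n}$ replies. By (2) and (3) we have $3n\le B^2$. The number $\Lambda$ of possible lists of auxiliary replies therefore satisfies

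$$\log_2\Lambda\le9\ell q\cdot4n\cdot2\ell\le360\,\ell^3qTB\le D/512.$$

Fix a list that prescribes bits in more than $h$ unexposed cells, and reveal $h$ of these cells one at a time. By (a), when a cell is revealed, at most $D/8+h\le D/4$ values of its table are already taken. Its value is uniform over at least $3D/4$ addresses, of which at most $D/2$ have the prescribed bit. So the list occurs with probability at most $(2/3)^h\le2^{-D/256}$. Summing over the lists gives the result. □

If round $r$ moves the front from $\tau$ to $\tau'$, let $J_r=\tau'-\tau-1$ be the number of tables skipped. Put $J_r=0$ if Step 3 of round $r$ is not reached.

**LEMMA 6.** *We have $E[J_1+\dots+J_R]\le R/12$.*

*Proof.* Link each cell $(t,x)$, $t<T$, to $(t+1,\pi_t(x))$. Since the $\pi_t$ are permutations, the cells form $D$ disjoint chains.

Consider the moment just before Step 3 of round $r$, with front $\tau_r$. Call an address *free* if it is not the value of an exposed cell of table $\tau_r$. This table is not complete, so at least $D-D/8-h\ge3D/4$ addresses are free. The *run* of a free address $y$ consists of the consecutive exposed cells along the chain starting from $(\tau_r+1,y)$. It is empty if that cell is unexposed or if $\tau_r=T$. The runs are disjoint and are determined by the history. Let $W_r$ be their union, with $W_r=\emptyset$ if this moment is not reached.

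The value of the current cell is uniform over the free addresses, and $J_r$ is the length of its run. Therefore

$$E[J_r]\le\frac4{3D}\,E|W_r|.\tag{4}$$

The sets $W_r$ are pairwise disjoint. Suppose a cell belonged to both $W_r$ and $W_{r'}$, with $r<r'$. Its table comes after $\tau_{r'}$, and $\tau_{r'}\ge\tau_r+1$. The cell of the same chain in table $\tau_{r'}$ then belongs to $W_r$, so it was already exposed in round $r$. But membership in $W_{r'}$ requires the value of that cell to be free in round $r'$, a contradiction.

The cells of $W_r$ lie beyond the front, so they were exposed in Step 1 or Step 2 of some round. Step 1 exposes at most $hR$ cells in all. Step 2 adds cells to a table only after Step 1 has exposed more than an eighth of it. Hence

$$\sum_{r=1}^R|W_r|\le8hR=\frac{DR}{16}.$$

Summing (4) over $r$ completes the proof. □

These lemmas yield the main result.

**PROPOSITION 3.** *Assume (3), and let $\pi$ be uniformly distributed. Every method with $q$ processors and at most $T/2$ rounds, deterministic or randomized, finds an optimal flow with probability less than $1/10$. The same holds for finding the optimal cost.*

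*Proof.* By conditioning on the random choices of the method, we may assume that it is deterministic. By Proposition 2, it suffices to bound the probability that it determines $u_{T+1}$.

By Lemma 5, failure has probability at most $T2^{-D/512}$. The front can reach $T+1$ only if $\sum_rJ_r\ge T-R\ge T/2$. By Lemma 6 and Markov's inequality, this has probability at most $1/12$.

Condition on a final history in which neither event occurs. By (b), the output of the method is fixed. By (a), the value of the current cell is uniform over at least $7D/8$ addresses, and it is independent of the later permutations. Given those permutations, $x_{T+1}$ is also uniform over at least $7D/8$ addresses. At most $B$ of them have any given row. The probability of success is thus at most

$$T2^{-D/512}+\frac1{12}+\frac8{7B}<\frac1{10},$$

where we used $T\le B$ and $B\ge2^{18}$. □

A method that solves each of our problems with probability at least $1/2$ therefore needs more than $T/2$ rounds, while the serial method needs at most $7\ell T$. The speedup is less than

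$$14\,\ell\le14\log_2n.$$

Two choices of the parameters are of interest.

- Given $T$ and $q$, take the least $\ell$ satisfying (3). Then the speedup is $O(\log(2qT))$ and $n=O(qT^2\ell^4)$, so $\Omega(\sqrt{n/q}/\log^2n)$ rounds are needed. This includes $q=T+1$, where every source has its own processor.
- Given $0<\varepsilon<1$, take $T=\lfloor B^{\varepsilon/2}\rfloor$. For $q\le n^{1-\varepsilon}$, (2) gives $qT\le5\ell B^{1-\varepsilon^2/2}$, so (3) holds for all large $\ell$. The exponent $1-\varepsilon$ cannot be replaced by 1, because $n$ processors can read all the costs in one round.

We can now show that Proposition 1 is nearly sharp for all values of the parameters.

**PROPOSITION 4.** *For all positive integers $k,\Delta,q$, with $L=\log_2(2kq)$,*

$$N(k,\Delta,q)\ge2^{-26}\min\left\{\frac kL,\ \frac\Delta{qL^3}\right\}.$$

*Consequently, $N(k,\Delta,q)$ is within a factor $O(L^3)$ of $\min\{k,\lceil\Delta/q\rceil\}$.*

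*Proof.* Denote the minimum in the display by $\mu$. By Proposition 1, we may assume $\mu\ge2^{26}$. Since $(2kq)^4/(qL^3)\ge k$, replacing $\Delta$ by $\min\{\Delta,(2kq)^4\}$ leaves $\mu$ unchanged, and it cannot increase $N$. So assume also that $\Delta\le(2kq)^4$.

Let $B=2^\ell$ be the largest power of two with $B+1\le\Delta$, and let $T=\lfloor2^{-25}\mu\rfloor$. Then $B\ge\Delta/2$ and $10\le\ell\le4L$. It follows that

$$2^{18}qT\ell^3\le\tfrac12\,qL^3\mu\le B,\qquad7\ell T\le28\cdot2^{-25}L\mu\le k.$$

Thus (3) holds, and by (2) and Proposition 2 all the problems of Section 3 belong to $\mathcal C(k,\Delta)$. Proposition 3 gives $N\ge(T+1)/2\ge2^{-26}\mu$. The last assertion follows from $\min\{k,\lceil\Delta/q\rceil\}\le L^3\mu+1$ and Proposition 1. □

We do not know whether a logarithmic speedup can always be attained, or whether a similar lower bound holds with polynomially bounded supplies and capacities.

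## 5. The effect of relaxation iterations

Section 4 of [5] combines the primal-dual method with single node relaxation. A processor first examines the arcs of zero reduced cost along which its node $i$ can send flow. If the surplus of $i$ suffices to block all of them, it does so and raises $p_i$ until another incident arc has zero reduced cost. Otherwise it uses these arcs to send flow to neighbors with negative surplus. Only if nothing changes does it perform a primal-dual iteration.

A relaxation iteration uses only the costs of the at most $2n-2$ arcs incident to $i$, which one query can read. Propositions 3 and 4 therefore apply to every combination of the two kinds of iteration.

The particular combination in [5] also needs a correction. It accepts a relaxation result unless the proposed price of $i$ is below the current one, and it merges augmenting paths as before. It is stated there, without proof, that this preserves CS. The following example shows that it need not.

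Take four nodes with supplies $(1,1,0,-2)$ and the following arcs.

| Arc | $(1,3)$ | $(1,4)$ | $(2,3)$ | $(3,4)$ |
|---|---|---|---|---|
| Cost | 0 | 1 | 0 | 2 |
| Capacity | 1 | 3 | 3 | 3 |

Start from $f=0$, $p=0$, with two synchronous processors at nodes 1 and 2. The first makes a relaxation iteration, which sets $f_{13}=1$ and $p_1=1$. Relaxation changes nothing at node 2, so the second makes a primal-dual iteration. It obtains the path $(2,3,4)$ and the prices $(0,2,2,0)$.

Merged in this order, both results are accepted. They give

$$f_{13}=f_{23}=f_{34}=1,\qquad f_{14}=0,\qquad p=(1,2,2,0).$$

Arc $(1,3)$ now has positive flow and reduced cost 1, in violation of CS. The only node with positive surplus is node 3. A relaxation iteration sends its unit to node 4, and the method terminates with cost 4. The optimal cost is 3, attained by using arc $(1,4)$.

The relaxation iteration has opened a cheaper route from node 3 to the sink, backward through node 1. Augmentations along shortest paths never have this effect [5, Lemma 3(c)], so the example does not affect the validity of the pure primal-dual methods of [5].
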